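\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\spn}{\operatorname{span}}

\title{On The Complexity of Making the Gradient Small in Quasar-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth quasar-convex functions can be minimized at the same rate in $\epsilon$ as convex functions. However, the known bound for finding an $\epsilon$-stationary point is $\epsilon^{-2/3}$, against $\epsilon^{-1/2}$ in the convex case, and Jin (2020) asked whether this loss can be avoided. We show that in high dimension it cannot. For $L$-smooth $\gamma$-quasar-convex functions with initial distance $R$, and $\epsilon$ below a constant times $LR$, the randomized complexity with exact values and gradients is $\Theta(\min\{(LR/(\gamma\epsilon))^{2/3},(LR/\epsilon)^2\})$. This includes star-convex functions. The separation from convexity survives higher-order smoothness: as $\epsilon\to0$, the complexity is $\epsilon^{-7/12}$ with a Lipschitz Hessian and $\epsilon^{-5/9}$ with a Lipschitz third derivative, up to logarithms. For strongly-quasar-convex functions with condition number $\kappa$ above a constant and small $\epsilon$, we show that $\Omega(\sqrt\kappa\,\sigma^2/(\gamma\epsilon^2))$ stochastic gradients are needed, which matches Jin's bound up to logarithms.
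\end{abstract}

\section{Introduction}

We study how many gradient queries are needed to find an $\epsilon$-stationary point of a smooth function $f:\R^d\to\R$ when the dimension is unrestricted.

The answer is known at two extremes. Convex functions need about $\epsilon^{-1/2}$ queries \citep{nesterov,carmonII}, and general non-convex functions need $\epsilon^{-2}$ \citep{carmonI}. A Lipschitz second or third derivative improves the latter rate to $\epsilon^{-7/4}$ or $\epsilon^{-5/3}$, up to logarithms \citep{guilty}. These exponents were recently shown to be optimal by \citet{zhou}; see \citet{zhangA,zhangB} for randomized algorithms.

Quasar-convexity \citep{hardt,hinder} lies between the extremes. For finding approximate minima it gives the convex exponent: \citet{hinder} prove a bound of $\tO(\gamma^{-1}\epsilon^{-1/2})$ and a nearly matching lower bound for deterministic algorithms. \citet{saad} give lower bounds for the same task with stochastic gradients. For making the gradient small, \citet{jin} first reduces the function value and then runs a method designed for general non-convex functions. This gives $\tO(\epsilon^{-2/3})$ with exact gradients. The regularization argument behind the convex rate does not carry over, and that paper leaves open whether the two-phase approach is optimal and what the right dependence on $\gamma$ is. We know of no earlier lower bound for this problem with an exponent above $1/2$.

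We prove that the two-phase approach is optimal with exact gradients, even among randomized algorithms. Up to logarithms, it remains optimal under a bound on the negative curvature, under a Lipschitz second or third derivative, and in the stochastic strongly-quasar-convex case. Our lower bounds are listed below. They hold for every $\gamma\in(0,1]$. The first is tight up to a constant and the others up to logarithms.

\begin{center}\small
\begin{tabular}{lll}
\toprule
\multicolumn{3}{c}{Smooth Quasar-Convex Function, Exact Oracle}\\ \midrule
$\epsilon\le cLR$ & $\min\big\{(\frac{LR}{\gamma\epsilon})^{2/3},(\frac{LR}{\epsilon})^2\big\}$ & Corollary \ref{cor:main}\\[4pt]
$\ell$-weakly convex, $\epsilon\le c\ell R$ & $\sqrt{L/\ell}\,\min\big\{(\frac{\ell R}{\gamma\epsilon})^{2/3},(\frac{\ell R}{\epsilon})^2\big\}$ & Theorem \ref{thm:main}\\[4pt]
Lipschitz $\nabla^2f$, small $\epsilon$ & $L^{1/2}L_2^{1/12}(R/\gamma)^{2/3}\epsilon^{-7/12}$ & Theorem \ref{thm:high}\\[4pt]
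Lipschitz $\nabla^2f,\nabla^3f$, small $\epsilon$ & $L^{1/2}L_3^{1/18}(R/\gamma)^{2/3}\epsilon^{-5/9}$ & Theorem \ref{thm:high}\\[4pt]
any fixed order $p\ge4$, small $\epsilon$ & $\epsilon^{-5/9}$ (deterministic algorithms) & Theorem \ref{thm:all}\\ \midrule
\multicolumn{3}{c}{Smooth Strongly-Quasar-Convex Function, Stochastic Oracle}\\ \midrule
$L/\mu\ge C$, small $\epsilon$ & $\sqrt{L/\mu}\;\sigma^2/(\gamma\epsilon^2)$ & Theorem \ref{thm:strong}\\
\bottomrule
\end{tabular}
\end{center}

The first row also shows that the factor $\gamma^{-1/3}$ stated in \citet{jin} has to be replaced by $\gamma^{-2/3}$; see Appendix \ref{app:gamma}.

All the bounds come from one construction, which couples two chains of different length scales. The \emph{outer} chain hides the minimizer. The \emph{inner} chain is a hard instance of general non-convex optimization. We multiply its non-convex part by a factor that measures how much of the outer chain is still unsolved. The result is quasar-convex, yet an algorithm has to traverse a constant fraction of one of the chains before it sees a small gradient.

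Several ingredients are borrowed. Chains with quadratic links and a scalar potential are due to \citet{carmonII}, and \citet{hinder} used them for quasar-convex functions. Separating the non-convex terms by purely quadratic stretches is a version of the block chain of \citet{zhou}. Random rotations are used as in \citet{woodworth}. We combine them with repeated eigenvalues, in the spirit of \citet{chewi} and \citet{zhangA}. The noise model is that of \citet{arjevani}.

\section{Preliminaries}

\begin{definition}
A function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. It is $\ell$-weakly convex if $f+\frac\ell2\|\cdot\|^2$ is convex.
\end{definition}

\begin{definition}
Given a point $z^*$, write $Df(z)=\langle\nabla f(z),z-z^*\rangle$. Let $\gamma\in(0,1]$ and $\mu\ge0$. We call $f$ $(\gamma,\mu)$-strongly-quasar-convex if it has a global minimizer $z^*$ such that
\[
Df(z)\ge\gamma\big(f(z)-f(z^*)\big)+\tfrac{\gamma\mu}{2}\|z-z^*\|^2\qquad\text{for all }z.
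\]
If $\mu=0$ we call $f$ $\gamma$-quasar-convex, and if also $\gamma=1$ we call it star-convex.
\end{definition}

\textbf{Exact Oracle.} A query $z$ is answered by $(f(z),\nabla f(z))$.

\textbf{Stochastic Oracle.} A query $z$ is answered by $f(z)$ and a fresh random vector $g$ with $\E g=\nabla f(z)$ and $\E\|g-\nabla f(z)\|^2\le\sigma^2$. Providing $f(z)$ only strengthens a lower bound.

All function classes include the condition $\|z^*\|\le R$. The \emph{complexity} of a class is the least $N$ such that, in every dimension, some algorithm makes at most $N$ queries and outputs $z$ with $\E\|\nabla f(z)\|\le\epsilon$, for every $f$ in the class and every valid oracle. Algorithms may be randomized unless we say otherwise.

\subsection{Notations}

The letters $c,C$ denote positive numerical constants that may change between occurrences, and $C_k,c_p$ depend only on their subscript. The notation $\tO$ hides logarithms. We write $\|\nabla^kf\|$ for the supremum of $|\nabla^kf(z)[v,\dots,v]|$ over points $z$ and unit vectors $v$. We often identify $\R^{Mq}$ with the $M\times q$ matrices. Then $w^{(1)}$ is the first column of $w$, and $\R^M$ is identified with the matrices supported on that column.

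\subsection{Two Reductions}

The next two lemmas are proved in Appendix \ref{app:tools}. The first makes distant queries useless while preserving quasar-convexity. Fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,4]$ and to $0$ on $[8,\infty)$. Fix a $C^\infty$ function $h$ that vanishes on $[0,2]$, with $h''$ nondecreasing and equal to $1$ on $[3,\infty)$.

\begin{lemma}\label{lem:cut}
Let $\|z^*\|\le\rho$, $\Lambda>0$ and $0\le\nu\le\Lambda$. Let $G\ge0=G(z^*)$. Suppose that on the ball $\|z\|\le8\rho$ the function $G$ is $\Lambda$-smooth and $DG\ge\gamma G+\frac\nu2\|z-z^*\|^2$. For a large enough numerical constant $C_0$, the function
\[
f(z)=\chi(\|z\|/\rho)\,G(z)+C_0\Lambda\rho^2h(\|z\|/\rho)
\]
has the following properties.
\begin{enumerate}
\item[(a)] It is $C\Lambda$-smooth, $f\ge0=f(z^*)$, and $Df\ge\gamma f+\frac\nu2\|z-z^*\|^2$ everywhere. If $G$ is $C^2$ and $\ell$-weakly convex, then so is $f$.
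\item[(b)] $\|\nabla f(z)\|\ge\frac14\|\nabla G(z)\|$ if $\|z\|\le4\rho$, and $\|\nabla f(z)\|\ge\Lambda\rho$ otherwise.
\end{enumerate}
\end{lemma}

The second lemma limits the progress of an arbitrary algorithm. Let $S$ be an $M\times M$ matrix, and let $\{0\}=E_0\subseteq\dots\subseteq E_N\subseteq\R^M$ be subspaces with $SE_{t-1}\subseteq E_t$. Call $w\in\R^{M\times q}$ \emph{$t$-admissible} if $\|w\|\ge8\rho$ or $\operatorname{dist}(w^{(1)},E_{t-1})\le\eta$. Consider an oracle that answers its $t$-th query $w$ by $(f(w),g_t(w))$, where
\begin{equation}\label{eq:span}
g_t(w)\in E_t+\spn\{w,Sw\}\qquad\text{whenever $w$ is $t$-admissible.}
\end{equation}
For an orthogonal map $O$ of $\R^{Mq}$, the rotated oracle answers $z$ by $(f(O^\top z),Og_t(O^\top z))$.

\begin{lemma}\label{lem:rot}
Let an algorithm send $z_1,\dots,z_N$ to the rotated oracle and output $z_{N+1}$.
\begin{enumerate}
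\item[(a)] Let $\eta>0$, let $q$ be large enough in terms of $M,N,\rho/\eta$, and let $O$ be Haar distributed. With probability at least $9/10$, $O^\top z_t$ is $t$-admissible for all $t\le N+1$.
\item[(b)] Let $\eta=0$ and $q\ge N+2$. If the algorithm is deterministic, then for some $O$ the point $O^\top z_t$ is $t$-admissible for all $t\le N+1$.
\end{enumerate}
\end{lemma}

\section{Lower Bounds for Smooth Quasar-Convex Functions}

\subsection{The Hard Function}

Fix even $C^\infty$ functions $V$ and $W$ as follows.
\begin{itemize}
\item $V$ is nondecreasing on $[0,\infty)$, $V(t)=t^2$ for $|t|\le\frac23$, and $V(t)=1$ for $|t|\ge\frac34$.
\item $W$ is convex, $W(t)=0$ for $|t|\le\frac54$, and $W'(t)=1$ for $t\ge\frac32$.
\end{itemize}

A \emph{chain} with parameters $(n,m,r)$ has a variable $x\in\R^{nm}$. Put $u_0=0$, put $u_i=1-x_i/r$ if $m$ divides $i\ge1$, and put $u_i=1-\sqrt m\,x_i/r$ otherwise. The numbers $u_m,u_{2m},\dots,u_{nm}$ are the \emph{nodes} of the chain. Its energy is
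\[
Q(x)=m\sum_{i=1}^{nm}\psi(u_i-u_{i-1}).
\]
We use the \emph{quadratic link} $\psi(t)=t^2/2$ everywhere except in Section \ref{sec:strong}. There we take $m=1$ and the \emph{clipped link}, given by $\psi(0)=0$ and $\psi'(t)=\operatorname{sign}(t)\min\{(|t|-\frac1{48})_+,1\}$. In both cases $Q$ is convex and $(4m^2/r^2)$-smooth. It vanishes at the point where $u=0$, whose squared norm is at most $2nr^2$.

Take an outer chain $(n_1,m_1,r_1)$ with variable $y$, nodes $a_j$ and energy $Q_1$. Take an inner chain $(n_2,m_2,r_2)$ with variable $x$, nodes $b_j$ and energy $Q_2$. Set $a_0=b_0=0$ and $\rho_i=r_i\sqrt{n_i}$. We always arrange that
\begin{equation}\label{eq:standing}
n_1=\max\{1,\lfloor1/(9\gamma)\rfloor\},\qquad n_1\le n_2,\qquad\rho_2\le\rho_1.
\end{equation}
In particular $\frac1{18\gamma}\le n_1\le\frac1\gamma$ and $r_2\le r_1$. For $\Delta>0$ define, on $\R^M$ with $M=n_1m_1+n_2m_2$,
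\begin{gather*}
A(y)=\frac1{n_1}\sum_{j=1}^{n_1}V(a_j),\qquad B(x)=\frac1{n_2}\sum_{j=1}^{n_2}V(b_j),\\
P=\Delta\Big[A\,(1+B)+\frac1{n_2}\sum_{j=1}^{n_2}W(b_j)\Big],\qquad
F=\frac{60\Delta}{n_1}Q_1+\frac{\Delta}{n_2}Q_2+P.
\end{gather*}
Let $z^*$ be the point where $u=0$ in both chains. Then $F\ge0=F(z^*)$ and $\|z^*\|\le2\rho_1$.

We first show that $F$ is $\gamma$-quasar-convex however long the inner chain is.

\begin{lemma}\label{lem:qc}
We have $DF-\gamma F\ge0$ everywhere, and $DF-\gamma F\ge\gamma\Delta$ wherever $A>\frac49$.
\end{lemma}

\begin{proof}
In the variables $u$ the operator $D$ is $\sum_iu_i\,\partial/\partial u_i$. Hence $DA\ge0$ and $DB\ge0$. Every convex function $\varphi$ with $\varphi(z^*)=0$ satisfies $D\varphi\ge\varphi$. Therefore
\begin{equation}\label{eq:slack}
\frac{DF-\gamma F}{\Delta}\ge\frac{60}{n_1}(DQ_1-Q_1)+(1+B)(DA-\gamma A),
\end{equation}
where $DQ_1\ge Q_1$ and $A,B\in[0,1]$.

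If all $|a_j|\le\frac23$, then $DA=2A$ and $A\le\frac49$, so the claim holds. Otherwise let $j$ be the first index with $|a_j|>\frac13$.

Suppose $|a_j|\le\frac23$. Then there is another node, so $n_1\ge2$ and $\gamma\le\frac1{9n_1}$. Thus $DA\ge2a_j^2/n_1\ge2\gamma$, and the right side of \eqref{eq:slack} is at least $\gamma$.

Suppose $|a_j|>\frac23$. Then $|a_j-a_{j-1}|>\frac13$. For the quadratic link, Cauchy--Schwarz gives $DQ_1-Q_1=Q_1\ge\frac12(a_j-a_{j-1})^2>\frac1{20}$. For the clipped link, $t\psi'(t)-\psi(t)$ is nonnegative, nondecreasing in $|t|$, and equal to $\frac12(\frac19-\frac1{48^2})>\frac1{20}$ at $t=\frac13$. In both cases the right side of \eqref{eq:slack} is at least $3/n_1-2\gamma\ge\gamma$.
\end{proof}

Next, the gradient is large as long as neither chain has been solved.

\begin{lemma}\label{lem:grad}
If $A(y)\ge\frac12$ and $|b_{n_2}|>\frac13$, then $\|\nabla_xF(y,x)\|\ge\Delta/(64\,n_2r_2)$.
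\end{lemma}

\begin{proof}
Fix $y$, write $(n,m,r)=(n_2,m_2,r_2)$, and put $\Phi=A(y)V+W$. Up to a term independent of $x$, we have $nF/\Delta=Q_2+\sum_j\Phi(b_j)$. We use only the following facts about $\Phi$:
\begin{equation}\label{eq:Phi}
t\,\Phi'(t)\ge0\ \text{ for all }t,\qquad|\Phi'(t)|\ge\tfrac13\ \text{ if }|t|\in[\tfrac13,\tfrac23]\cup[\tfrac32,\infty).
\end{equation}

Let $d_j=b_j-b_{j-1}$ and $d_{n+1}=0$. For $1\le j\le n$, consider the direction that changes $u_i$ at rate $(1-|i-jm|/m)_+$. Its squared length in the variable $x$ is at most $r^2\big(1+\frac2m\sum_{k<m}(k/m)^2\big)\le\frac53r^2$. The derivative of $nF/\Delta$ in this direction is
\[
\phi_j=\psi'(d_j)-\psi'(d_{j+1})+\Phi'(b_j).
\]
This is immediate when $m=1$, and follows by telescoping for the quadratic link. Since $48\sqrt{5/3}<64$, it suffices to find $i$ with $|\phi_i|\ge\frac1{48}$.

Let $j$ be the first index with $|b_j|>\frac13$. Assume $b_j>0$; the other case is the same with signs reversed. Then $d_j>0$. Let $k\ge j$ be the first index with $d_{k+1}\le\frac16$. The nodes $b_j,\dots,b_k$ increase in steps larger than $\frac16$, so at most five of them lie in $(\frac23,\frac32)$. Let $\tau$ be the number of the others. By \eqref{eq:Phi},
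\[
\sum_{i=j}^k\phi_i\ge\psi'(d_j)-\frac16+\frac\tau3.
\]
If $\tau\ge1$, this is at least $\tau/6$. If $\tau=0$, then $d_j>\frac13$, and it is at least $\frac13-\frac1{48}-\frac16>\frac18$. So the sum is at least $\frac18\max\{\tau,1\}$ and has at most $6\max\{\tau,1\}$ terms. One of them is at least $\frac1{48}$.
\end{proof}

\begin{lemma}\label{lem:der}
We have $\|\nabla A\|\le C/\rho_1$, $\|\nabla^2A\|\le C/\rho_1^2$, and $\|\nabla^kP\|\le C_k\Delta/(n_2r_2^k)$ for $k\ge2$.
\end{lemma}

\begin{proof}
Every derivative of $V$ and $W$ of positive order is bounded. So an average of $V$ or $W$ over the nodes of chain $i$ has gradient at most $C/\rho_i$, and $k$-th derivative at most $C_k/(\rho_i^2r_i^{k-2})\le C_k/(n_2r_2^k)$ for $k\ge2$. In particular its $k$-th derivative is at most $C_k/(\rho_2r_2^{k-1})$ for every $k\ge1$. Now apply the Leibniz rule to $AB$ and use $A,B\in[0,1]$.
\end{proof}

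\subsection{Exact Oracle Setting}

For $0<\ell\le L$ let
\[
T_\ell=\sqrt{\frac L\ell}\;\min\Big\{\Big(\frac{\ell R}{\gamma\epsilon}\Big)^{2/3},\Big(\frac{\ell R}{\epsilon}\Big)^2\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $0<\ell\le L$, $\gamma\in(0,1]$ and $\epsilon\le c\ell R$. With the exact oracle, the class of $L$-smooth, $\ell$-weakly convex, $\gamma$-quasar-convex functions has complexity at least $cT_\ell$. For every $p$, the same bound holds for the subclass of $C^\infty$ functions with
\[
\|\nabla^{k+1}f\|\le C_k\,\ell^k\epsilon^{1-k}\qquad(2\le k\le p).
\]
\end{theorem}

\begin{proof}
\emph{Parameters.} For a small numerical constant $c_0$, set
\[
\ell_0=c_0\ell,\qquad r_2=512\epsilon/\ell_0,\qquad m_2=\lfloor\sqrt{L/\ell}\rfloor.
\]
Let $s=R/(2r_2)$, which is at least $1$ by the assumption on $\epsilon$. Increasing $\gamma$ shrinks the class, and raising $\gamma$ to $s^{-2}$ changes $T_\ell$ by at most a constant factor. So we may assume $\gamma\ge s^{-2}$, and then $n_1\le s^2$. Choose
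\begin{equation}\label{eq:par}
\rho_1=\frac R2,\qquad n_2=\lfloor(n_1s)^{2/3}\rfloor,\qquad m_1=\Big\lfloor\frac{m_2s}{\sqrt{n_2}}\Big\rfloor,\qquad\Delta=\ell_0n_2r_2^2.
\end{equation}
Then $n_1\le n_2\le s^2$. Hence \eqref{eq:standing} holds, $m_1\ge1$, and $\|z^*\|\le R$. Since $n_2^{3/2}\le n_1s$,
\begin{equation}\label{eq:len}
n_1m_1\ge\tfrac12n_2m_2.
\end{equation}
Also $n_2m_2\ge cT_\ell$. We show that $N\le n_2m_2/4$ queries do not suffice.

\emph{The function.} We have $F(z)=\frac12\langle z-z^*,S(z-z^*)\rangle+P(z)$. Here $S$ is positive semidefinite, has one tridiagonal block for each chain, and satisfies
\[
\|S\|\le\max\{240\Delta m_1^2/\rho_1^2,\ 4\ell_0m_2^2\}\le240\,\ell_0m_2^2\le240\,c_0L.
\]
Extend $F$ to $M\times q$ matrices by
\[
G(w)=\tfrac12\langle w-z^*,S(w-z^*)\rangle+P(w^{(1)}).
\]
This is $F(w^{(1)})$ plus a convex quadratic form in the other columns. So $DG\ge\gamma G$ by Lemma \ref{lem:qc}. By Lemma \ref{lem:der}, $G$ is $C\ell_0$-weakly convex and $\Lambda$-smooth with $\Lambda=Cc_0L$, and $\|\nabla^{k+1}G\|\le C_k\ell_0r_2^{1-k}$ for $k\ge2$.

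Let $f$ be given by Lemma \ref{lem:cut} with $\nu=0$ and $\rho\ge\max\{R,2\epsilon/\Lambda\}$. For small $c_0$ it is $L$-smooth, $\ell$-weakly convex and $\gamma$-quasar-convex. On the ball of radius $8\rho$ we have $G\le C\Lambda\rho^2$ and $\|\nabla G(w)\|\le C\Lambda\rho$. The Leibniz rule therefore gives $\|\nabla^{k+1}f\|\le\|\nabla^{k+1}G\|+\mathcal O(1/\rho)$ for $k\ge2$ as $\rho\to\infty$, uniformly in $q$. Fix $\rho$ so large that the stated derivative bounds hold for $k\le p$. All these properties are invariant under rotation.

\emph{Progress.} Let $E_t$ be spanned by the first $t$ coordinates of each chain, and let $\eta=r_2/4$. Then $SE_{t-1}\subseteq E_t$. Also $Sz^*\in E_1$, because at the origin only the first link of each chain is stretched.

Suppose $w$ is $t$-admissible and $\|w\|<8\rho$. Every node whose coordinate index is at least $t$ lies in $[\frac34,\frac54]$, where $V=1$ and $V'=W'=0$. So $\nabla P(w^{(1)})\in E_{t-1}$, and \eqref{eq:span} holds for $g_t=\nabla f$. If $\|w\|\ge8\rho$, it holds because $\nabla f(w)$ is a multiple of $w$.

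By Lemma \ref{lem:rot}(a), with probability at least $9/10$ the point $w=O^\top z_{N+1}$ is $(N+1)$-admissible. If $\|w\|>4\rho$, then $\|\nabla f(w)\|\ge\Lambda\rho\ge2\epsilon$. Otherwise, by \eqref{eq:len}, the last inner node and at least half of the outer nodes lie in $[\frac34,\frac54]$. Lemmas \ref{lem:grad} and \ref{lem:cut}(b) then give
\[
\|\nabla f(w)\|\ge\frac14\cdot\frac{\ell_0r_2}{64}=2\epsilon.
\]
Hence for some fixed $O$ the expected gradient norm at the output exceeds $\epsilon$.
\end{proof}

The matching upper bounds follow from the two-phase scheme of \citet{nesterov} and \citet{jin}, with a known method in each phase.

\begin{theorem}\label{thm:upper}
Under the assumptions of Theorem \ref{thm:main}, a deterministic algorithm finds an $\epsilon$-stationary point with $\tO(T_\ell)$ queries.
\end{theorem}

\begin{proof}
The second phase is the proximal method of \citet{carmon18}. Given $w$ with $\|\nabla f(w)\|>\epsilon$, the function $\varphi=f+\ell\|\cdot-w\|^2$ is $\ell$-strongly convex and $3L$-smooth. Accelerated gradient descent finds $w'$ with $\varphi(w')-\min\varphi\le\epsilon^2/(24L)$ in $\tO(\sqrt{L/\ell})$ queries. Then $\|\nabla\varphi(w')\|\le\epsilon/2$. Also $\varphi(w')\le\varphi(w)$, because $\varphi(w)-\min\varphi\ge\epsilon^2/(6L)$.

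If $\|\nabla f(w')\|>\epsilon$, then $2\ell\|w'-w\|>\epsilon/2$, so $f(w')\le f(w)-\epsilon^2/(16\ell)$, and we repeat from $w'$. Starting from a point with optimality gap at most $\delta$, the total cost is
\begin{equation}\label{eq:phase2}
\tO\big(\sqrt{L/\ell}\,(1+\ell\delta/\epsilon^2)\big).
\end{equation}

One such round from the origin leaves a gap of at most $\ell R^2+\epsilon^2/(24L)\le2\ell R^2$. This gives the second term of $T_\ell$. For the first term we use \citet[Theorem 2]{hinder}: a deterministic algorithm reaches gap $\delta$ in $\tO(\gamma^{-1}\sqrt{LR^2/\delta})$ queries. The choice $\delta=(\epsilon^2/\ell)(\ell R/(\gamma\epsilon))^{2/3}$ balances this with \eqref{eq:phase2}.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\gamma\in(0,1]$ and $\epsilon\le cLR$. With the exact oracle, the class of $L$-smooth $\gamma$-quasar-convex functions has complexity
\[
\Theta\Big(\min\Big\{\Big(\frac{LR}{\gamma\epsilon}\Big)^{2/3},\Big(\frac{LR}{\epsilon}\Big)^2\Big\}\Big).
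\]
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{thm:main} with $\ell=L$. From a point with gap $\delta$, $k$ steps of gradient descent find a gradient of norm at most $\sqrt{2L\delta/k}$. At the origin $\delta\le LR^2/2$, which gives the second term.

By \citet[Theorem 1]{wang}, a randomized method with $k$ queries reaches a gap $\delta_k$ with $\E[\tau_k^2\delta_k]\le2LR^2/\gamma^2$, where $\tau_k$ is a sum of $k$ independent standard exponentials. For $k\ge3$ we have $\E\tau_k^{-2}=1/((k-1)(k-2))$. So $\E\sqrt{\delta_k}\le C\sqrt LR/(\gamma k)$ by Cauchy--Schwarz. After $k$ further steps of gradient descent, the smallest gradient seen has expected norm at most $CLR/(\gamma k^{3/2})$.
\end{proof}

\begin{remark}
For star-convex functions and $\epsilon\le c\ell R$ we have $T_\ell=\sqrt{LR/\epsilon}\,(\ell R/\epsilon)^{1/6}$. The convex rate is obtained by adding a quadratic of curvature about $\epsilon/R$, which makes $f$ convex when $\ell$ is of that order. Theorem \ref{thm:main} shows that every algorithm pays polynomially for negative curvature beyond this level.
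\end{remark}

\section{Lower Bounds for Smooth Strongly-Quasar-Convex Functions}\label{sec:strong}

We now turn to the stochastic oracle, and write $\kappa=L/\mu$. For strongly convex functions the leading term of the complexity is $\sigma^2/\epsilon^2$, up to a power of $\log\kappa$ \citep{allenzhu}. For strongly-quasar-convex functions and sufficiently small $\epsilon$, \citet[Theorem 4.5]{jin} obtains $\tO(\sqrt\kappa\,\sigma^2/(\gamma\epsilon^2))$. The extra factor $\sqrt\kappa/\gamma$ is necessary.

\begin{theorem}\label{thm:strong}
Let $\gamma\in(0,1]$, $\kappa\ge C$ and $\epsilon\le c\min\{\sigma,\gamma^{1/2}\kappa^{1/4}\mu R\}$. With the stochastic oracle, the class of $L$-smooth $(\gamma,\mu)$-strongly-quasar-convex functions has complexity at least $c\sqrt\kappa\,\sigma^2/(\gamma\epsilon^2)$.
\end{theorem}

\begin{proof}
Use the clipped link with $m_1=m_2=1$, and set
\[
\ell_0=c_0L,\quad r_2=\frac{1024\epsilon}{\ell_0},\quad n_2=\lceil n_1\sqrt\kappa\rceil,\quad\Delta=\ell_0n_2r_2^2,\quad\rho_1^2=\frac{c_1\Delta}{\mu},\quad\rho=2\rho_1.
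\]
We first fix small numerical constants $c_0,c_1$, and then the constants in the statement. For large $\kappa$ we have $\rho_2^2=\Delta/\ell_0\le\rho_1^2$, so \eqref{eq:standing} holds. Moreover
\begin{equation}\label{eq:rho}
\rho^2\le\frac{C\epsilon^2}{\gamma\sqrt\kappa\,\mu^2},
\end{equation}
so $\|z^*\|\le\rho\le R$.

\emph{The function.} Adding a quadratic centered at $z^*$ would reveal $z^*$, so we let its center depend on $A$. Let $\theta$ be a fixed $C^\infty$ function of $A$ with values in $[0,1]$, equal to $0$ for $A\le\frac49$ and to $1$ for $A\ge\frac12$. On $M\times q$ matrices, with $A$ evaluated on the first column, define
\[
K(w)=\tfrac\theta2\|w\|^2+\tfrac{1-\theta}2\|w-z^*\|^2,\qquad G(w)=F(w^{(1)})+\gamma\mu K(w).
\]
With $v=w-z^*$ we have $K=\frac12\|v\|^2+\theta\,(\langle v,z^*\rangle+\frac12\|z^*\|^2)$. Lemma \ref{lem:der} gives $\|\nabla\theta\|\le C/\rho$ and $\|\nabla^2\theta\|\le C/\rho^2$. So on the ball of radius $8\rho$ the function $K$ is $C$-smooth, and
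\[
DK-\gamma K\ge DK-K\ge\tfrac12\|v\|^2-C\rho^2\,\mathbf 1\{A>\tfrac49\}.
\]
These constants do not depend on $c_0,c_1$. Since $\gamma\mu\rho^2=4c_1\gamma\Delta$, for small $c_1$ the slack in Lemma \ref{lem:qc} absorbs the last term. Thus $DG\ge\gamma G+\frac{\gamma\mu}2\|v\|^2$ on the ball.

On that ball $G$ has smoothness at most $C(\ell_0+\mu/c_1)$. For large $\kappa$ this is at most $\Lambda=2C\ell_0$, and we may assume $\Lambda\ge\ell_0\ge\mu$. Lemma \ref{lem:cut} with $\nu=\gamma\mu$ and small $c_0$ gives a function $f$ in the class.

\emph{The oracle.} Let $\eta=r_2/96$. Let $k_i(w)$ be the largest index of a coordinate of $w^{(1)}$ in chain $i$ whose absolute value exceeds $\eta$, or $0$ if there is none. All later $u_j$ are within $\frac1{96}$ of $1$. Hence the partial derivatives of $F$ in chain $i$ vanish beyond index $k_i+1$. At index $k_i+1$ only one link contributes, so the partial derivative has absolute value at most $\omega_i$, where
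\[
\omega_1=\frac{60\Delta}{n_1r_1}\le\frac{C\epsilon}{\kappa^{1/4}},\qquad\omega_2=\frac{\Delta}{n_2r_2}=1024\,\epsilon.
\]
Let $J_i(w)$ be the projection of $\chi(\|w\|/\rho)\nabla F(w^{(1)})$ onto this coordinate, with $J_i=0$ if $k_i=n_i$. Put $\pi_i=2\omega_i^2/\sigma^2$, which is at most $1$ because $\epsilon\le c\sigma$. At each query the oracle draws independent coins $\xi_i\sim\mathrm{Bernoulli}(\pi_i)$ and returns
\[
g(w)=\nabla f(w)+\sum_{i=1,2}\Big(\frac{\xi_i}{\pi_i}-1\Big)J_i(w).
\]
It is unbiased, and its variance is at most $\sum_i\omega_i^2/\pi_i=\sigma^2$.

\emph{Progress.} Let $N\le\min_in_i/(20\pi_i)$. This minimum is at least $c\sqrt\kappa\,\sigma^2/(\gamma\epsilon^2)$. By Markov's inequality, with probability at least $4/5$ each coin $i$ succeeds at most $n_i/2$ times in $N$ queries. Condition on such a sequence of coins. Let $E_t$ be spanned by an initial segment of each chain $i$, whose length is the number of successes of coin $i$ up to time $t$.

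If $w$ is $t$-admissible and $\|w\|<8\rho$, then $A\ge\frac12$, so $\nabla K(w)=w$. When $\xi_i=0$, the oracle cancels the contribution of $\nabla F$ at index $k_i+1$. When $\xi_i=1$, that coordinate belongs to $E_t$. If $\|w\|\ge8\rho$, then $g(w)$ is a multiple of $w$. So \eqref{eq:span} holds with $S=0$.

By Lemma \ref{lem:rot}(a), $w=O^\top z_{N+1}$ is $(N+1)$-admissible with conditional probability at least $9/10$. If $\|w\|\le4\rho$, then Lemma \ref{lem:grad} and \eqref{eq:rho} give $\|\nabla G(w)\|\ge16\epsilon-4\gamma\mu\rho\ge8\epsilon$ for large $\kappa$, so $\|\nabla f(w)\|\ge2\epsilon$. Otherwise $\|\nabla f(w)\|\ge\Lambda\rho\ge\ell_0r_2\ge2\epsilon$. Thus for some $O$ the expected gradient norm is at least $\frac45\cdot\frac9{10}\cdot2\epsilon>\epsilon$.
\end{proof}

\section{Extension to Higher-Order Smooth Functions}

We return to the exact oracle. Let $\mathcal F_p$ be the class of $\gamma$-quasar-convex functions whose $k$-th derivative is $L_k$-Lipschitz for $1\le k\le p$, where $L_1=L$. In this section $p$, $\gamma$, $R$ and $L_1,\dots,L_p>0$ are fixed, and $\epsilon$ is sufficiently small in terms of them.

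\begin{theorem}\label{thm:high}
For $p\ge2$ and small $\epsilon$, the complexity of $\mathcal F_p$ is at least
\[
c_p\,L^{1/2}L_p^{1/(6p)}(R/\gamma)^{2/3}\,\epsilon^{-\frac12-\frac1{6p}}.
\]
For $p=2$ and $p=3$, a deterministic algorithm attains this bound up to logarithms.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main} with $\ell=c_p(L_p\epsilon^{p-1})^{1/p}$, where $c_p$ is chosen so that $C_p\ell^p\epsilon^{1-p}\le L_p$. For $1\le k<p$ the quantity $\ell^k\epsilon^{1-k}$ is of order $\epsilon^{1-k/p}$. So for small $\epsilon$ we have $\ell\le L$, and the remaining smoothness constraints hold. Also $\ell R/\epsilon\to\infty$, so eventually $T_\ell=L^{1/2}\ell^{1/6}(R/(\gamma\epsilon))^{2/3}$. This is the stated bound.

For $p\in\{2,3\}$ put $\ell=(L_p\epsilon^{p-1})^{1/p}$. For small $\epsilon$, the methods of \citet[Theorems 1 and 2 and their proofs]{guilty} find an $\epsilon$-stationary point from a gap of at most $\delta$ at the cost \eqref{eq:phase2}, without assuming weak convexity. Use them as the second phase in Theorem \ref{thm:upper}.
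\end{proof}

Thus no fixed order of smoothness restores the convex exponent. For deterministic algorithms the exponent stops improving at $p=3$.

\begin{theorem}\label{thm:all}
For $p\ge3$ and small $\epsilon$, deterministic algorithms need $\Omega(\epsilon^{-5/9})$ queries on $\mathcal F_p$, and $\tO(\epsilon^{-5/9})$ suffice. The constants depend on $p,\gamma,R,L_1,\dots,L_p$.
\end{theorem}

\begin{proof}
The upper bound follows from $\mathcal F_p\subseteq\mathcal F_3$. For the lower bound we use a quartic potential, as in \citet{carmonII}. Delete $W$ from $P$. In the definition of $B$ only, replace $V$ by
\[
U(t)=6t^2-8t^3+3t^4,\qquad U'(t)=12t(1-t)^2.
\]

We have $U\ge0$ and $tU'(t)\ge0$. The function $U(t)-tU'(t)$ tends to $-\infty$ in both directions and has critical points $0,\frac13,1$, so its maximum is $1$. Hence $DB\ge(B-1)_+$. With $B_0=\min\{B,1\}$ this gives
\[
D[A(1+B)]-\gamma A(1+B)\ge(1+B_0)(DA-\gamma A).
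\]
So \eqref{eq:slack} holds with $B_0$ in place of $B$, and Lemma \ref{lem:qc} remains true. Lemma \ref{lem:grad} also remains true, because $\Phi=AU$ satisfies \eqref{eq:Phi} when $A\ge\frac12$.

For small $r>0$ take $r_2=r$, $\ell_0=r^2$, $m_2=\lfloor1/r\rfloor$ and $s=R/(2r)$, and choose the other parameters by \eqref{eq:par}. Then \eqref{eq:len} holds, $\|S\|\le240$, and $\Delta\le R^2r^2/4$. Since $U(1-t)=1-4t^3+3t^4$,
\[
P=A(y)\Big(2\Delta+\sum_{j=1}^{n_2}\big(3x_{jm_2}^4-4r\,x_{jm_2}^3\big)\Big).
\]
Define $G$ as in Theorem \ref{thm:main}. The numbers $n_1,r_1$ do not depend on $r$. So on the ball of radius $8R$, the derivatives of $G$ up to order $p+1$ are bounded independently of $r$ and $q$. Apply Lemma \ref{lem:cut} with $\rho=R$ and with $\Lambda$ independent of $r$ and $q$. Then $\lambda f\in\mathcal F_p$ for some $\lambda>0$ independent of $r$ and $q$.

Since $U'(1)=V'(1)=0$, condition \eqref{eq:span} holds with $\eta=0$ and the subspaces $E_t$ of Theorem \ref{thm:main}. Consider a deterministic algorithm with $N\le n_2m_2/4$ queries. By Lemma \ref{lem:rot}(b) and the last step of the proof of Theorem \ref{thm:main}, on some rotation of $\lambda f$ its output has gradient norm at least $\lambda\min\{r^3/256,\Lambda R\}$. This equals $2\epsilon$ for $r=(512\epsilon/\lambda)^{1/3}$ and small $\epsilon$. Finally, $n_2m_2=\Omega(r^{-5/3})=\Omega(\epsilon^{-5/9})$.
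\end{proof}

\section{Conclusion \& Future directions}

In each setting where our bounds are tight, quasar-convexity helps to make the gradient small only by lowering the function value first. After that, a method for general non-convex functions is optimal up to logarithms.

Three questions remain. First, for randomized algorithms and $p\ge4$ we only place the exponent between $\frac12+\frac1{6p}$ and $\frac59$. Second, logarithmic gaps remain outside Corollary \ref{cor:main}. Third, our instances have large dimension, and we have not determined how large it must be for the exact-oracle bounds to hold.

\appendix

\section{Proofs of the two reductions}\label{app:tools}

\subsection{Proof of Lemma \ref{lem:cut}}

Let $H(z)=C_0\Lambda\rho^2h(\|z\|/\rho)$. It is convex, nonnegative and $C_0\Lambda$-smooth, and $H(z^*)=0$. So $DH\ge H$. Since $\nabla G(z^*)=0$, on the ball of radius $8\rho$ we have $G\le C\Lambda\rho^2$ and $\|\nabla G(z)\|\le C\Lambda\rho$. Hence $f-H$ is $C\Lambda$-smooth and
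\[
|f-H|+|D(f-H)|\le C\Lambda\rho^2
\]
everywhere, with $C$ independent of $C_0$. In particular $f$ is $(C+C_0)\Lambda$-smooth, and clearly $f\ge0=f(z^*)$.

Suppose $\|z\|\le4\rho$. There $f=G+H$, so the inequality for $Df$ and any lower bound on the Hessian pass from $G$ to $f$. The vector $\nabla H(z)$ is a nonnegative multiple of $z$, and it vanishes unless $\|z\|\ge2\rho$. In that range
\[
\langle z/\|z\|,z-z^*\rangle\ge\|z\|-\rho\ge\|z-z^*\|/3.
\]
So $Df\ge DH$ gives $\|\nabla f(z)\|\ge\|\nabla H(z)\|/3$. Therefore $\|\nabla G(z)\|\le\|\nabla f(z)\|+\|\nabla H(z)\|\le4\|\nabla f(z)\|$.

Suppose $t=\|z\|/\rho>4$. Then $h'(t)\ge t-3\ge t/4$, and convexity of $h'$ gives $h(t)\le(t-2)h'(t)/2$. Thus $\nabla^2H(z)\succeq\frac14C_0\Lambda I$ and
\[
DH-H\ge C_0\Lambda\rho^2\big[(t-1)h'(t)-h(t)\big]\ge\tfrac18C_0\Lambda\|z\|^2.
\]
For large $C_0$, it follows that $f$ is locally convex in this region and
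\[
Df-f\ge2\Lambda\|z\|^2\ge\Lambda\|z-z^*\|^2.
\]
This completes (a). It also gives $\|\nabla f(z)\|\ge\Lambda\|z-z^*\|\ge\Lambda\rho$, which completes (b). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:rot}}

(a) Fix the random seed of the algorithm. We sample $O$ gradually, keeping track of the subspace $X$ on which it has been defined. Initially $X=\{0\}$. Given everything revealed so far, $O$ is a uniformly random isometry from $X^\perp$ to $(OX)^\perp$. This remains true after each adaptive evaluation of $O$ or $O^\top$, since such an evaluation reveals one column or row of a Haar matrix in known bases.

Let $\Gamma_1,\dots,\Gamma_{N+1}$ be independent standard Gaussian $M\times q$ matrices. Step $t$ has two parts.
\begin{enumerate}
\item Choose a unit vector $v\perp OX$ with $z_t\in OX+\R v$. Let $O^\top v$ be the normalized projection of $\Gamma_t$ onto $X^\perp$, which has the required uniform law. Replace $X$ by $X+\R\Gamma_t$. Now $w_t=O^\top z_t$ is determined and lies in $X$.
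\item Stop if $t=N+1$ or if $w_t$ is not $t$-admissible. Otherwise replace $X$ by $X+SX+E_t$, and sample $O$ on the new directions. By \eqref{eq:span} we have $g_t(w_t)\in X$, so the answer $(f(w_t),Og_t(w_t))$ is determined.
\end{enumerate}
After stopping, complete $O$ uniformly.

Let $Z\subseteq\R^q$ be the span of all rows of $\Gamma_1,\dots,\Gamma_{N+1}$. Left multiplication by $S$ preserves the set of matrices whose rows lie in $Z$, and it maps $E_{t-1}$ into $E_t$. By induction, after the first part of step $t$ every element of $X$ is the sum of a vector of $E_{t-1}$ and a matrix with rows in $Z$. So $X$ stays a proper subspace when $q>M(N+1)+1$, and we may write $w_t=e+\zeta$ with $e\in E_{t-1}$ and all rows of $\zeta$ in $Z$.

Let $\beta$ be the length of the projection onto $Z$ of the first basis vector of $\R^q$. Then $\|\zeta^{(1)}\|\le\beta\|\zeta\|$. The other columns of $\zeta$ agree with those of $w_t$, so $(1-\beta^2)\|\zeta\|^2\le\|w_t\|^2$. Hence
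\[
\operatorname{dist}(w_t^{(1)},E_{t-1})\le\frac{\beta}{\sqrt{1-\beta^2}}\,\|w_t\|.
\]
If $\beta\le\min\{\frac12,\eta/(16\rho)\}$, every $w_t$ is therefore $t$-admissible. Rotation invariance gives $\E\beta^2\le M(N+1)/q$, so this event has probability at least $9/10$ for large $q$.

(b) Run the same procedure with $\Gamma_t$ a fixed nonzero matrix supported on column $t+1$, and make all other choices arbitrarily. Before step $t$ the space $X$ is supported on the first $t$ columns, so $\Gamma_t\perp X$ and the procedure is well defined. Now $\beta=0$. \hfill$\square$

\section{Discussion of Corollary \ref{cor:main}}\label{app:gamma}

For $L=R=1$, Theorem 3.2 of \citet{jin} states a complexity of $\tO(\gamma^{-1/3}\epsilon^{-2/3})$. At $\gamma=\epsilon^2$ this would be $\tO(\epsilon^{-4/3})$, whereas Corollary \ref{cor:main} gives $\Theta(\epsilon^{-2})$. The discrepancy comes from the first phase. The bound of \citet[Theorem 2]{hinder} is quoted there with a factor $\gamma^{-1/2}$, while the original has $\gamma^{-1}$. With the original factor, the same argument gives $\tO((LR/(\gamma\epsilon))^{2/3})$. So the two-phase algorithm of \citet{jin}, with its switching point adjusted, is optimal up to logarithms in $L$, $R$, $\gamma$ and $\epsilon$ whenever $\epsilon\le c\sqrt\gamma\,LR$.

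\end{document}
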